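# The Price of Not Knowing the Complete Class: A Tight Trade-off for Model Selection in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given nested value function classes and a base offline reinforcement learning (RL) algorithm, the ModBE procedure of Lee et al. (2022b) competes with the smallest Bellman-complete class $\mathcal F_{k_*}$. On top of the error of the base algorithm, it pays an overhead of order $\sqrt{\log|\mathcal F_{k_*}|/n}$. Hold-out validation in supervised learning pays nothing for the sizes of the classes. We show that in offline RL the overhead is unavoidable. We construct two nested classes and a base algorithm that uses no data and has zero regret whenever its class is complete. Every learner that is not told which class is complete has worst-case regret $\Omega(\min\{H,\,H^2\sqrt{C\log|\mathcal F_2|/n}\})$, where $H$ is the horizon and $C$ the concentrability coefficient. We then determine all achievable guarantees, up to constants for two classes and up to a logarithmic factor in general. Regret under a larger class can be pushed below the ModBE rate, but only by raising the regret under every smaller class in inverse proportion.

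## 1 Introduction

In supervised learning, model selection is nearly free. If one of $M$ learners returns an accurate predictor, a validation set finds a comparable one, at a cost logarithmic in $M$. It does not matter how large the underlying classes are, or why the learner did well.

Offline RL has no such general device, because Bellman errors cannot be read off held-out transitions. Lee et al. (2022b) obtained an oracle inequality by using additional structure. They assume classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$, at least one of which is closed under Bellman backups. Let $k_*$ be the first such index, and let $\omega$ bound the squared Bellman error of the base algorithm on $\mathcal F_{k_*}$. Their algorithm ModBE has regret of order

$$
H\sqrt{C\omega}\;+\;H^2\sqrt{\frac{C\log(MH|\mathcal F_{k_*}|/\delta)}{n}}. \tag{1}
$$

(Section 2.1 explains the power of $H$.) The first term is the guarantee of an oracle that knows $k_*$. The second is the overhead of selection.

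For Fitted Q-Iteration (FQI), the two terms have the same order. Lee et al. conclude that adaptivity costs no efficiency, in contrast with online model selection. Their theorem, however, allows any base algorithm with a Bellman error guarantee, and whatever such an algorithm gains over FQI is erased by the overhead. We ask whether a better selection rule could preserve that gain.

### 1.1 Contributions

**Theoretical Guarantees.** No selection rule can preserve it for all classes at once, and we determine which compromises are possible.

**Theorem 1** (informal version of Corollary 1). *Consider two nested classes and a base algorithm with $\omega=0$. Up to constants, nontrivial regret bounds $R_1$ when $k_*=1$ and $R_2$ when $k_*=2$ can be guaranteed together if and only if*

$$
R_2\cdot\max\{R_1,R_2\}\;\gtrsim\;\frac{CH^4\log|\mathcal F_2|}{n}.
$$

Taking $R_1=R_2$ shows that the overhead in (1) is optimal in $n$, $C$, $H$ and $\log|\mathcal F_{k_*}|$ simultaneously. On the hard instances, a learner told the single bit $k_*$ has zero regret without data. Taking $R_2\ll R_1$ shows that a trade-off between efficiency and adaptivity does exist offline, and that it begins at the rate of ModBE. We also show that the confidence parameter of ModBE cannot be removed without loss, although FQI needs none.

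**Technical Highlights.** The larger class must contain the backups of all members of the smaller one, and must remain small. We use Bellman residuals whose signs follow a hidden parity. Maximizing over actions erases the parity and keeps the magnitude. Errors therefore add up over $\Theta(H)$ steps, while each backup depends on only one parity. For the upper bound, we follow one candidate's policy until the total suboptimality *predicted by another candidate* exhausts a budget.

### 1.2 Additional Closely Related Work

Foster et al. (2022) proved that realizability and concentrability do not suffice for offline RL. Lee et al. (2022b) use this result to argue that nestedness is needed. We borrow the idea of Foster et al. of planting the reachable states among unreachable ones that the data also covers. Duan et al. (2021) use a related hidden structure, and Jia et al. (2024) develop the view that the learner sees only aggregated dynamics. Our Lemma 2 is a version of these arguments. Those lower bounds do not assume completeness. The impossibility result of Lee et al. (2022a) concerns adaptation to coverage, which we do not ask for.

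For a *known* complete class, Xi and Xie (2026) prove a regret lower bound of order $H^2\sqrt{\log(1/\delta)/n}$ in the discounted setting, with two functions and constant $C$. They hide low-variance states among high-variance ones, and our horizon dependence comes from the same effect. Their bound applies to the oracle itself, so it does not measure a cost of selection.

Farahmand and Szepesvári (2011) and Zitovsky et al. (2023) select by regressing on Bellman targets. The tournaments of Xie and Jiang (2021) and van der Laan et al. (2026) avoid such regressions, but need stronger coverage, coercivity, or estimated density ratios. Our result shows that nestedness and completeness cannot replace these conditions.

Product-form frontiers are known in bandits (Lattimore, 2015; Marinov and Zimmert, 2021). Our last testing step is in the spirit of the constrained risk inequality of Brown and Low (1996). Our algorithm uses the one-sided test of ModBE. Its budget resembles limited translation rules (Efron and Morris, 1971) and conservative bandits (Wu et al., 2016).

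## 2 Preliminaries

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Logarithms are natural unless marked otherwise.

The state space is a finite disjoint union of known layers $\mathcal X_1,\dots,\mathcal X_{H+1}$, and the action set $\mathcal A$ is finite. Episodes start in $\mathcal X_1$ and advance one layer per step. Rewards $r(x,a)\in[0,1]$ are deterministic. Policies may be randomized and history dependent. We write $v(\pi)$ for the expected return and $\mathrm{Reg}(\pi)=\max_{\pi'}v(\pi')-v(\pi)$.

For a function $f$ on state-action pairs, let $f(x)=\max_a f(x,a)$ and $Tf(x,a)=r(x,a)+\mathbb E[f(x')\mid x,a]$.

### 2.1 Offline Reinforcement Learning

For each $h\in[H]$, the dataset $D_h$ has $n$ tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$, a distribution on $\mathcal X_h\times\mathcal A$. All tuples are independent, and we take $n$ even. An *instance* is an MDP together with $\mu=(\mu_h)$. Its concentrability is

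$$\mathcal C(\mu)=\sup_{h,x,a,\pi}\frac{P_h^\pi(x,a)}{\mu_h(x,a)},$$

where $P^\pi_h$ is the law of $(x_h,a_h)$ under $\pi$ and $0/0=0$. History dependence does not change this supremum, since every policy has the marginals of some Markov policy.

For $f=(f_h)_{h\in[H]}$ with $f_{H+1}=0$, let $\pi_f$ be a deterministic greedy policy. Define the error of $f$, and the gaps that $f$ assigns to a trajectory, by

$$
\varepsilon(f)=\sqrt{\mathcal C(\mu)}\sum_{h}\|f_h-Tf_{h+1}\|_{\mu_h},\qquad
\Gamma_h^f=f_h(x_h)-f_h(x_h,a_h),\qquad G^f=\sum_h\Gamma^f_h .
$$

Here $\|\cdot\|_{\mu_h}$ is the $L_2(\mu_h)$ norm. We use a stopped form of the standard telescoping argument (Xie and Jiang, 2020).

**Lemma 1.** *Let $\tau\in[H]\cup\{\infty\}$ be such that $\{\tau=h\}$ is determined by $(x_1,a_1,\dots,x_h)$, and let $A=\{\tau<\infty\}$. For every policy $\pi$,*

$$
\Big|\mathbb E_\pi\Big[\mathbf 1_A\Big(\sum_{h\ge\tau}(r_h+\Gamma^f_h)-f_\tau(x_\tau)\Big)\Big]\Big|\le\varepsilon(f)\sqrt{\mathbb P_\pi(A)}. \tag{2}
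$$

*In particular, $|\mathrm{Reg}(\pi)-\mathbb E_\pi G^f|\le2\varepsilon(f)$.*

*Proof.* Given the history through $a_h$, the variable $r_h+\Gamma_h^f+f_{h+1}(x_{h+1})-f_h(x_h)$ has mean $(Tf_{h+1}-f_h)(x_h,a_h)$. Multiply by $\mathbf 1\{\tau\le h\}$ and sum over $h$. Cauchy–Schwarz and concentrability, applied to each term, give (2).

Now take $\tau=1$. Applying (2) to an optimal policy and to $\pi_f$ shows that the optimal value is within $\varepsilon(f)$ of $\mathbb Ef_1(x_1)$. Applying it to $\pi$ gives the last claim. ∎

**The power of $H$.** The regret bound printed in Lee et al. (2022b) is smaller than (1) by a factor $\sqrt H$, because their Lemma 1 omits a factor $H$ under the square root. Their bounds on the Bellman error are unaffected, and together with Lemma 1 they give (1). Theorem 2 below shows that no algorithm attains the printed exponent.

## 3 Model Selection Objectives

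### 3.1 The Model Selection Problem

A class $\mathcal F$ is a finite set of functions from state-action pairs to $[0,H]$, with $0\in\mathcal F$. As in Lee et al. (2022b), let

$$\mathrm{Approx}(\mathcal F)=\max_{h\in[H],\,f'\in\mathcal F}\ \min_{f\in\mathcal F}\|f-Tf'\|^2_{\mu_h}.$$

The class is *complete* if this is zero. For $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$, let $k_*$ be the first complete index.

**Definition 1** (Lee et al., 2022b). A base algorithm is *$(\beta,\omega)$-regular* if the following holds on every instance. Given $\mathcal F_k$, it returns $f_1,\dots,f_H\in\mathcal F_k$, with $f_{h+1}$ independent of $D_h$, such that with probability at least $1-\delta$,

$$\max_h\|f_h-Tf_{h+1}\|_{\mu_h}^2\le\beta\,\mathrm{Approx}(\mathcal F_k)+\omega_{n,\delta}(\mathcal F_k).$$

The function $\omega$ is known and nondecreasing in $k$.

We call a $(1,0)$-regular algorithm *exact*. An oracle with an exact base algorithm has zero regret, so any regret is a cost of selection. A *selector* is any randomized map from the data, the classes and the base algorithm to a policy. It need not return one of the base algorithm's outputs.

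**Problem 1.** Fix $H,C,n,\delta$ and $N_1\le\dots\le N_M$. Call a positive vector $(R_1,\dots,R_M)$ *achievable* if some selector has regret at most $R_{k_*}$ with probability at least $1-\delta$ whenever $\log|\mathcal F_k|\le N_k$ for all $k$, the base algorithm is exact, $\mathcal C(\mu)\le C$, and $k_*$ exists. Which vectors are achievable?

### 3.2 Limitations of Prior Approaches

**Single-class lower bounds.** These make $Q^*$ hard to find inside a known class. They cannot address Problem 1, where finding it is free.

**Lower bounds without completeness.** In the construction of Foster et al. (2022), the backup of the wrong candidate depends on the whole planted set. A class containing all such backups has log-size proportional to the number of states. Their sample bound is only the cube root of that number. A tight rate requires backups that do not depend on the planted set at all.

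## 4 The Cost of Selection

We first describe the construction informally. It has two worlds and two candidates, and $f^k$ has zero Bellman error in world $k$.

The agent faces one important choice, between a safe action and a risky one. In world 1 the risky action loses. In world 2 it may enter a long corridor, where the agent gains a little at every step. On the corridor, the residual of $f^1$ in world 2 has a sign given by an unknown parity. There are $e^{\Theta(N)}$ parities, so the residual goes undetected unless it is large enough to identify one of them.

Reachable states in the corridor all have even parity. This would reveal the parity, so unreachable states are mixed into the data to make the observed transitions uniform. The same mixing hides how often the important choice arises: always in world 1, and with probability $p$ in world 2. Varying $p$ traces out the trade-off.

Finally, $\mathcal F_k$ contains a copy of $f^k$ shifted above all its other members. Completeness forces this copy to be its own backup. Returning $f^k$ is therefore an exact base algorithm.

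### 4.1 Lower Bound

**Theorem 2.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $H\ge10$, $C\ge32$, $N\ge8\log H$ and $\delta\le1/100$. Suppose that $0<R_2\le R_1\le c_0H$ and*

$$
R_1R_2\le c_0\,\frac{CH^3\big(HN+\log(1/\delta)\big)}{n}. \tag{3}
$$

*Then there exist:*

- *a state space with two actions, and classes $\mathcal F_1\subseteq\mathcal F_2$ with $|\mathcal F_1|\le H$ and $\log|\mathcal F_2|\le N$;*
- *an exact base algorithm that uses no data;*
- *a finite family of instances with $\mathcal C(\mu)\le C$, all sharing the initial state, the rewards and $\mu$,*

*such that every selector fails in at least one of two ways:*

1. *on some instance with $k_*=1$, it has $\mathbb P(\mathrm{Reg}(\hat\pi)>R_1)>\delta$;*
2. *on some instance with $k_*=2$, it has $\mathbb P(\mathrm{Reg}(\hat\pi)>R_2)>1/2$.*

The proof is in Appendix A. The base algorithm is exact on every instance over this state space, including instances outside the hard family.

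The choice $R_1=R_2=\min\{c_0H,\,H^2\sqrt{c_0CN/n}\}$ shows that the overhead in (1) is necessary. Alternatively, suppose one insists on the hold-out rate $R_2\asymp H^2\sqrt{C/n}$ for the larger class. For large $N$, the smaller class then suffers $R_1\gtrsim\min\{H,\,NH^2\sqrt{C/n}\}$, which is *linear* in the complexity of the class that was not needed.

### 4.2 A Matching Algorithm

For a deterministic policy $\pi$, define $\mathrm{Guard}(\pi;f,R)$ as follows. It plays the action proposed by $\pi$ as long as the sum of the gaps $\Gamma^f$, including the gap of that action, is at most $R$. At the first violation it discards the proposal and follows $\pi_f$ for the rest of the episode. Thus $G^f\le R$ on every trajectory.

Set

$$\iota_k=\log\frac{2M^2H|\mathcal F_k|}{\delta},\qquad \zeta_k=\frac{44H^2\iota_k}{n},\qquad \omega_k=\omega_{n/2,\delta/2}(\mathcal F_k).$$

**Algorithm 1** (guarded selection with budgets $R_1,\dots,R_M$).

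1. Split each $D_h$ in half. On the first halves, run the base algorithm with each $\mathcal F_k$ and confidence parameter $\delta/2$ to obtain $f^k$. Let $\hat L_h(g,f')$ be the mean of $(g(x,a)-r-f'(x'))^2$ on the second half of $D_h$.
2. Say that $j$ *survives* if $R_j<H$ and, for all $k>j$ and $h\in[H]$,
$$\hat L_h(f^j_h,f^j_{h+1})-\min_{g\in\mathcal F_k}\hat L_h(g,f^j_{h+1})\le\tfrac32\omega_j+2\zeta_k .$$
If no index survives, return any policy.
3. Let $j_1$ be the first survivor. Given $j_i$, let $j_{i+1}$ be the first later survivor whose budget is at most $R_{j_i}/2$. Let $j_I$ be the last index obtained.
4. Put $\pi^I=\pi_{f^{j_I}}$ and $\pi^i=\mathrm{Guard}(\pi^{i+1};f^{j_i},R_{j_i})$ for $i=I-1,\dots,1$. Return $\pi^1$.

Apart from calling the base algorithm, this requires only least squares regression. The returned policy keeps one running sum for each guard.

**Theorem 3.** *Let the base algorithm be $(\beta,\omega)$-regular, let $\mathcal C(\mu)\le C$, and suppose that $k_*$ exists. Assume that*

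$$
R_k\max\{R_j,R_k\}\ge W_k:=\frac{CH^4\iota_k}{n}\qquad\text{for all }j<k\text{ with }R_j,R_k<H. \tag{4}
$$

*Let $J=\min\{M,\,2+\log_2n\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(\hat\pi)\lesssim J\big(H\sqrt{C\omega_{k_*}}+R_{k_*}\big).$$

### 4.3 The Achievable Oracle Inequalities

The two theorems solve Problem 1 up to the factor $O(J)$. Theorem 3 and the next corollary are proved in Appendix B.

**Corollary 1.** *Let $H\ge10$, $C\ge32$, $\delta\le1/100$ and $N_1\ge8\log(MH/\delta)$. Every achievable vector satisfies*

$$
R_k\max\{R_j,R_k\}>c_0\,\frac{CH^4N_k}{n}\qquad\text{for all }j<k\text{ with }R_j,R_k\le c_0H. \tag{5}
$$

*Conversely, every vector satisfying (5) becomes achievable after multiplication by $O(J)$.*

In particular, among nontrivial guarantees that are nondecreasing in $k$, the ModBE rate cannot be improved beyond constants at any index $k\ge2$.

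#### 4.3.1 The Confidence Parameter

The term $\log(1/\delta)$ in (3) gives a separation even when the base algorithm is FQI. For bounded $H$, $C$ and class sizes, FQI on $\mathcal F_{k_*}$ takes no confidence parameter. It has regret $O(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$ for every $\delta$ (Lee et al., 2022b, Lemma 2, and Lemma 1 above). No selector has this property.

**Corollary 2.** *Consider problems with $H=10$, $\mathcal C(\mu)\le32$, and two nested classes of size at most $10^8$, at least one of them complete. Suppose a selector has regret at most $b/\sqrt n$ with probability at least $1/2$ on all such problems. Let $\delta\le1/100$ and*

$$R=c_0\min\Big\{1,\ \frac{\log(1/\delta)}{b\sqrt n}\Big\}.$$

*If $R\ge b/\sqrt n$, then on some such problem its regret exceeds $R$ with probability greater than $\delta$.*

*Proof.* Apply Theorem 2 with $N=8\log10$, $R_1=R$ and $R_2=b/\sqrt n$. ∎

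## 5 Discussion

Under the assumptions of Lee et al. (2022b), choosing between two finished value functions can be as hard as learning in the larger class from scratch. This limits any extension of ModBE to other base algorithms, a direction they raise: in the worst case, improvements over FQI do not survive selection for all classes at once.

Our hard distribution covers unreachable states and omits some of their successors, as those assumptions allow. Some such feature is necessary. Appendix C shows that if the data comes from a behavior policy, and $H$ and $C$ are fixed, then the class sizes drop out of the overhead.

Two questions remain. (1) What is the frontier for behavior-policy data when the horizon is long? (2) Can Markov policies attain (5) with the same power of $H$? The lower bound covers all policies, but our guards use memory.

## Appendix A: Proof of Theorem 2

### A.1 Hiding a Transition Kernel

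We start from a layered set of *cells* whose first layer is a single cell, the root. Rewards depend only on the cell, and the actions are $a\in\{-1,1\}$. Let $\bar\mu_h$ be a distribution on the cells of layer $h$.

Let $P$ and $\bar P$ be transition kernels on cells that agree at the root and satisfy $P\le4\bar P$ entrywise. Then $P'=(4\bar P-P)/3$ is also a kernel. We build an MDP in which the agent moves according to $P$, while the data appears to follow $\bar P$.

The states are the root and the pairs $(z,i)$, where $z$ is a non-root cell and $i\in[4S]$ is a *label*. Fix $U\subset[4S]$ with $|U|=S$. Call the root and all states with labels in $U$ *live*.

- From a live state, the next cell is drawn from $P$, and the next label is independent and uniform on $U$.
- From any other state, the next cell is drawn from $P'$, and the next label is independent and uniform on $[4S]\setminus U$.

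Under $\mu_h$, the cell has law $\bar\mu_h$, and the label and action are independent and uniform. For a function $f$ of cell and action, write $Pf(z,a)=\sum_{z'}P(z'\mid z,a)\max_{a'}f(z',a')$.

**Lemma 2.**

(a) *If $f$ ignores labels and $Pf(z,a)=\bar Pf(z,a)$, then $Tf(x,a)=r(z)+\bar Pf(z,a)$ for every state $x$ in cell $z$.*

(b) *$\mathcal C(\mu)\le8\sup_{h,z,\pi}\mathbb P_\pi(x_h\text{ is in cell }z)/\bar\mu_h(z)$.*

(c) *Draw $U$ uniformly, and append to the dataset $2K$ independent uniform labels from $U$. The result is within total variation $2(nH+K)^2/S$ of the following law. Cells and actions are drawn using $\bar\mu$, uniform actions and $\bar P$. Independently, the labels form a uniformly random sequence of distinct elements of $[4S]$.*

*Proof.* (a) The hypothesis gives $P'f(z,a)=\bar Pf(z,a)$ as well.

(b) Only live states are reached. Under any policy, the current label is uniform on $U$ given the current cell. Each state-action pair of a non-root cell $z$ has data mass $\bar\mu_h(z)/(8S)$. At the root the ratio is 2.

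(c) Generate each tuple by first deciding whether it is live, which has probability $1/4$ away from the root. Then draw its cells and action, and finally its labels. The cell transition has law $\frac14P+\frac34P'=\bar P$. Everything except the labels is independent of $U$; condition on all of it.

There are at most $2(nH+K)$ labels, and any two coincide with probability at most $1/S$. After averaging over $U$, their joint law is invariant under permutations of $[4S]$. Given that they are distinct, they are therefore uniform among distinct sequences. ∎

### A.2 The Two Worlds

**Parameters.** Let $L=\lfloor H/5\rfloor\ge H/7$ and $m=H-L-4\ge2H/5$. Set

$$
p=\frac{R_2}{R_1},\quad q=\frac{8p}{C},\quad \eta=\frac{48R_1}{Lm},\quad \kappa=\frac{4\eta}{1-\eta},\quad s_i=1-(1-\eta)^i,\quad\Delta=\frac{s_m}{4}.
$$

Then $q\le1/4$. Taking $c_0\le1/1680$ ensures $m\eta\le1/5$. Hence $\kappa\le1$ and $m\eta/2\le s_m\le1/5$. We will use

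$$
s_{i+1}=\eta+(1-\eta)s_i,\qquad L\Delta\ge6R_1. \tag{6}
$$

Let $d$ be the largest integer with $H^22^d\le e^N$, and let $\Theta=\{0,1\}^d\setminus\{0\}$. For $\theta\in\Theta$, put $\chi_\theta(y)=(-1)^{\langle\theta,y\rangle}$. These functions are balanced and orthonormal under the uniform law on $\{0,1\}^d$. Since $N\ge8\log H$ and $H\ge10$,

$$
|\Theta|\ge\frac{e^N}{4H^2}\ge2.5\,m\,e^{N/2}. \tag{7}
$$

**Cells and rewards.**

- Layer 1 is the root, and layer 2 is a single cell $\mathsf{gate}$.
- Layer 3 contains cells $\mathsf{dec}$ and $\mathsf{aux}$.
- For each *stage* $t\in[m+1]$, layer $3+t$ contains *corridor* cells $y\in\{0,1\}^d$ and four *blind* cells $\sigma\in\{-1,1\}^2$.
- Every layer from 3 to $H+1$ also contains cells $\oplus$ and $\ominus$.

The reward is 1 at $\oplus$ in the $L$ layers $m+5,\dots,H$. All other rewards are zero.

**Data distribution.** In layer 3, $\bar\mu$ is uniform on $\{\mathsf{dec},\oplus,\ominus\}$. At each stage, it spreads mass $q$ uniformly over the corridor and gives mass $(1-q)/2$ to each of $\oplus$ and $\ominus$. In the other layers it is uniform. All cells except $\mathsf{aux}$ and the blind cells have positive mass, and we call them *covered*.

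**Transitions.** World 2 has parameters $\theta_1,\dots,\theta_m\in\Theta$. At corridor cell $y$ of stage $t\le m$, let $g=\chi_{\theta_t}(y)$ in world 2, and let $g=0$ in world 1. We use the following distributions.

- $\mathrm{coin}(b)$ gives $\oplus$ probability $(1+b)/2$ and $\ominus$ the rest.
- $\mathrm{blind}_t(b_1,b_2)$ draws a blind cell of stage $t$ whose signs are independent, with means $b_1$ and $b_2$.
- $\mathrm{Un}_t$ is uniform on the corridor at stage $t$.
- $\mathrm{Un}_t^+$ is uniform on the half with $\chi_{\theta_t}=1$, for $t\le m$. We set $\mathrm{Un}^+_{m+1}=\mathrm{Un}_{m+1}$.

| Cell and action | $\bar P$ | $P$ in world 1 | $P$ in world 2 |
|---|---|---|---|
| $\mathsf{gate}$, either action | $\frac14\mathsf{dec}+\frac14\mathsf{aux}+\frac12\mathrm{coin}(0)$ | $\mathsf{dec}$ | $p\,\mathsf{dec}+(1-p)\,\mathrm{coin}(0)$ |
| $\mathsf{dec}$, $a=1$ | $\frac12\mathrm{Un}_1+\frac12\mathrm{coin}(-2\Delta)$ | $\mathrm{coin}(-\Delta)$ | $\frac12\mathrm{Un}_1^++\frac12\mathrm{coin}(-2\Delta)$ |
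| corridor, stage $t\le m$, action $a$ | $\eta\,\mathrm{coin}(0)+\frac{1-\eta}2\mathrm{Un}_{t+1}+\frac{1-\eta}2\mathrm{blind}_{t+1}(\kappa ag,\kappa a)$ | $\bar P$ | $\eta\,\mathrm{coin}(a)+(1-\eta)\mathrm{Un}^+_{t+1}$ if $g=1$; otherwise $\bar P$ |

In all other cases $P=\bar P$. The root leads to $\mathsf{gate}$. The cells $\oplus$ and $\ominus$ lead to their copies in the next layer. Everything else, including $a=-1$ at $\mathsf{dec}$, leads to $\mathrm{coin}(0)$.

The inequality $P\le4\bar P$ holds in each row, because $\mathrm{Un}_t^+\le2\,\mathrm{Un}_t$ and $\Delta\le1/20$. The hard family consists of both worlds, with all choices of $U$ and $(\theta_t)$. The number $S$ is fixed in Section A.5.

**Concentrability.** In world 1, the corridor is never reached. In world 2, at stages $t\le m$, only corridor cells with $g=1$ are reached. Hence $\mathsf{aux}$ and the blind cells are unreachable in both worlds.

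A corridor cell is reached with probability at most $(p/2)\cdot2^{1-d}$ and has mass $q2^{-d}$. Every other reachable cell has mass at least $1/4$. By Lemma 2(b), $\mathcal C(\mu)\le\max\{8p/q,\,32\}=C$.

### A.3 The Classes

We define *profiles* $u^1$, $u^2$ and $w^{i,\theta}$, for $i\in[m]$ and $\theta\in\Theta$. These are functions of cell and action with values in $[-1,1]$. Every profile equals $1$ at $\oplus$ and $-1$ at $\ominus$. It equals $0$ at $(\mathsf{dec},-1)$ and on the corridor of stage $m+1$.

The other values are given below, where $\nu_i=\max\{0,\,s_i/2-\Delta\}$ and $j=\min\{i,\,m+1-t\}$.

| Cell and action | $u^1$ | $u^2$ | $w^{i,\theta}$ |
|---|---|---|---|
| root, $\mathsf{gate}$ | $0$ | $p\Delta$ | $p\nu_i$ |
| $\mathsf{dec}$, $a=1$ | $-\Delta$ | $\Delta$ | $s_i/2-\Delta$ |
| $\mathsf{aux}$ | $0$ | $(4p-1)\Delta$ | $(4p-1)\nu_i$ |
| corridor $y$, stage $t\le m$ | $0$ | $s_{m+1-t}+\eta(a-1)$ | $s_j+\eta(a\chi_\theta(y)-1)$ |
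| blind $\sigma$, stage $t$ | $\sigma_1/2$ | $s_{m+1-t}+\sigma_2/2$ | $s_j+\sigma_1/2$ |

For a profile $u$ and $\ell\in\{0,\dots,L\}$, define a function that ignores labels by

$$f[u,\ell]=\min\{\ell,\,H+1-h\}\cdot\frac{1+u}{2}\quad\text{on layer }h.$$

Let $f^k=f[u^k,L]$, and set

$$
\begin{aligned}
\mathcal F_1&=\{f[u^1,\ell]:0\le\ell\le L\}\cup\{f^1+2L\},\\
\mathcal F_2&=\{f[u,\ell]+c:\ u\text{ a profile},\ 0\le\ell\le L,\ c\in\{0,2L\}\}\cup\{f^2+4L\}.
\end{aligned}
$$

Then $0\in\mathcal F_1\subseteq\mathcal F_2$, and all values lie in $[0,5L]\subseteq[0,H]$. Moreover, $|\mathcal F_1|=L+2\le H$ and

$$|\mathcal F_2|\le2(L+1)(2+m|\Theta|)+1\le H^22^d\le e^N.$$

On input $\mathcal F_k$, the base algorithm returns $f_h=f^k$ for all $h\in[H]$. Since $f^k$ vanishes on layer $H+1$, this is consistent with $f_{H+1}=0$.

**Lemma 3.** *The base algorithm is exact.*

*Proof.* Take any instance on this state space. We have $T(f^k+2kL)=Tf^k+2kL$. Every member $f$ of $\mathcal F_k$ other than $f^k+2kL$ is at most $(2k-1)L$. Since $Tf^k\ge0$ and $0\le f^k\le L$, it follows that pointwise

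$$T(f^k+2kL)-f\ \ge\ Tf^k+L\ \ge\ |Tf^k-f^k|.$$

So $f^k+2kL$ is a closest member of $\mathcal F_k$ to its own backup. Therefore $\|f^k-Tf^k\|^2_{\mu_h}\le\mathrm{Approx}(\mathcal F_k)$ for every $h$. ∎

**Lemma 4.** *In world $k$, we have $k_*=k$.*

*Proof.* Let $u$ be $u^1$ in world 1, or any profile in world 2. We claim three things about the covered cells of each layer $h\le H$:

- $Pu=\bar Pu$;
- this common function agrees there with a single profile;
- if $u=u^k$ in world $k$, that profile is $u$ itself.

The values at $\oplus$, at $\ominus$, at $(\mathsf{dec},-1)$ and on the last corridor stage are common to all profiles, and both kernels preserve them. We check the remaining cells.

*Corridor.* At each stage, $\max_au(y,a)$ does not depend on $y$. Call this number the *level* of $u$ at that stage. On blind cells, $u$ equals its level plus $\sigma_2/2$ if $u=u^2$, and its level plus $\sigma_1/2$ otherwise.

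Fix $t\le m$. The level at stage $t+1$ is $s_{j'}$ for some $0\le j'\le m-t$, with $j'=0$ for $u^1$ and $j'=m-t$ for $u^2$. Since $(1-\eta)\kappa/4=\eta$, at stage $t$ we have

$$
\bar Pu(y,a)=(1-\eta)s_{j'}+\begin{cases}\eta a&\text{if }u=u^2,\\ \eta ag&\text{otherwise.}\end{cases}
$$

The kernels differ only where $g=1$. There $Pu(y,a)=(1-\eta)s_{j'}+\eta a$, which is the same value.

In world 1, the backup of $u^1$ is thus $0=u^1$. In world 2, by (6), the backup of $u^2$ is $u^2$, and the backup of any other profile is $w^{j'+1,\theta_t}$.

*First three layers.* Let $s_i$ be the level of $u$ at stage 1, so that $i=0$ for $u^1$ and $i=m$ for $u^2$. On these layers, all profiles follow the formulas in the last column of the table, since $\nu_0=0$ and $\nu_m=\Delta$.

At $(\mathsf{dec},1)$, both kernels give $s_i/2-\Delta$. At $\mathsf{gate}$, we use $\max_au(\mathsf{dec},a)=\nu_i$ to get

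$$\bar Pu=\tfrac14\nu_i+\tfrac14(4p-1)\nu_i=p\nu_i.$$

In world 2, $Pu=p\nu_i$ as well. In world 1, $i=0$ and both are zero. The root copies the value of $\mathsf{gate}$. Hence $u$ is its own backup on these layers, and the claim holds.

Now apply Lemma 2(a). For $h\le H-L$, rewards vanish, and the multiplier in $f[u,\ell]$ equals $\ell$ on layers $h$ and $h+1$. So $Tf[u,\ell]=f[u',\ell]$ on the support of $\mu_h$, where $u'$ is the profile given by the claim. For $h>H-L$, only $\oplus$ and $\ominus$ are present, and $Tf[u,\ell]=f[u,\min\{\ell+1,L\}]$.

In particular, $Tf^k=f^k$ on the support of $\mu$ in world $k$. Since $T$ commutes with adding constants, $\mathcal F_k$ is complete in world $k$.

Finally, in world 2 we have $|Tf^1-f^1|=L\eta/2$ on the corridor at stages $t\le m$. By Lemma 3, $\mathcal F_1$ is not complete there. ∎

### A.4 Indistinguishability

Let $\mathbb Q_k$ be the comparison law of Lemma 2(c) in world $k$. For $k=2$, we average it over independent uniform $\theta_1,\dots,\theta_m$. We use the second moment method for mixtures (Ingster and Suslina, 2003).

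**Lemma 5.** *If $c_0$ is small enough, then $\mathbb E_{\mathbb Q_1}[(d\mathbb Q_2/d\mathbb Q_1)^2]\le\delta^{-1/2}$.*

*Proof.* The kernels $\bar P$ of the two worlds differ only in the mean of $\sigma_1$. Given $\theta_t=\theta$, a tuple of stage $t\le m$ has likelihood ratio

$$\Lambda_\theta=1+\kappa a\chi_\theta(y)\sigma_1$$

if it moves from a corridor cell $y$ to a blind cell $\sigma$, and $\Lambda_\theta=1$ otherwise.

Under $\mathbb Q_1$, such a move has probability $q(1-\eta)/2$. Given the move, $y$ and $\sigma_1$ are uniform and independent of each other and of $a$. Hence

$$\mathbb E_{\mathbb Q_1}[\Lambda_\theta\Lambda_{\theta'}]=1+\frac{8q\eta^2}{1-\eta}\,\mathbf 1\{\theta=\theta'\}.$$

Put $\lambda=10nq\eta^2$. The stages are independent, and $\bar P$ at stage $t$ depends only on $\theta_t$. Therefore

$$
\mathbb E_{\mathbb Q_1}\Big[\Big(\frac{d\mathbb Q_2}{d\mathbb Q_1}\Big)^2\Big]\le\Big(1+\frac{e^\lambda-1}{|\Theta|}\Big)^m. \tag{8}
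$$

Our parameters give

$$\lambda=\frac{80\cdot48^2\,nR_1R_2}{CL^2m^2}\lesssim\frac{nR_1R_2}{CH^4}.$$

By (3), for small $c_0$ we have $\lambda\le\frac14(N+\log(1/\delta)/m)$. So at least one of the following holds.

- $\lambda\le N/2$. Then (7) bounds (8) by $e^{0.4}\le\delta^{-1/2}$.
- $\lambda\le\log(1/\delta)/(2m)$. Then (8) is at most $e^{\lambda m}\le\delta^{-1/2}$. ∎

### A.5 Proof of Theorem 2

For a policy $\pi$, let $\alpha$ be the probability that it plays $a=1$ at $\mathsf{dec}$, given that it arrives there. The transitions at the root and at $\mathsf{gate}$ ignore the action. So $\alpha$ is the same function of $(\pi,U)$ in both worlds.

In world $k$, we have $\varepsilon(f^k)=0$, and the wrong action at $\mathsf{dec}$ has gap $L\Delta/2$. Lemma 1 and (6) give

$$
\mathrm{Reg}(\pi)\ge3R_1\alpha\ \text{ in world 1},\qquad \mathrm{Reg}(\pi)\ge3R_2(1-\alpha)\ \text{ in world 2}.
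$$

Suppose a selector fails in neither of the two ways. Then $\alpha\le1/3$ with probability at least $1-\delta$ in world 1, and $\alpha\ge2/3$ with probability at least $1/2$ in world 2. Both statements persist after averaging over $U$ and $(\theta_t)$.

Since $\alpha$ depends on the unknown $U$, we estimate it from the $2K$ appended labels. Group them into $K$ pairs $(i,i')$. For each pair, run $\hat\pi$ along the states root, $(\mathsf{gate},i)$, $(\mathsf{dec},i')$. Let $\hat\alpha$ be the fraction of runs whose last action is 1, and let $E=\{\hat\alpha>1/2\}$. This event depends only on the augmented data and independent randomness.

By Chebyshev's inequality, $|\hat\alpha-\alpha|\ge1/6$ has probability at most $9/K$. Choose $K\ge36/\delta$, and then $S\ge8(nH+K)^2/\delta$. Lemma 2(c) gives

$$\mathbb Q_1(E)\le\tfrac32\delta,\qquad\mathbb Q_2(E)\ge\tfrac12-\tfrac\delta2>0.49.$$

Cauchy–Schwarz and Lemma 5 now yield

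$$0.24<\mathbb Q_2(E)^2\le\delta^{-1/2}\,\mathbb Q_1(E)\le\tfrac32\sqrt\delta\le0.15,$$

a contradiction. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 1

### B.1 Concentration Inequalities

Fix $f'$ and $g$ with values in $[0,H]$. For a tuple of step $h$, let $Y=r+f'(x')$ and $Z=(g(x,a)-Y)^2-(Tf'(x,a)-Y)^2$. Then $\mathbb EZ=\|g-Tf'\|_{\mu_h}^2$, $|Z|\le4H^2$ and $\mathbb EZ^2\le16H^2\,\mathbb EZ$.

Apply Bernstein's inequality to $n/2$ samples, followed by AM–GM. With probability at least $1-2e^{-\iota}$,

$$
\Big|\hat L_h(g,f')-\hat L_h(Tf',f')-\|g-Tf'\|^2_{\mu_h}\Big|\le\tfrac12\|g-Tf'\|_{\mu_h}^2+\frac{44H^2\iota}{n}. \tag{9}
$$

The next lemma follows the analysis of the ModBE test.

**Lemma 6.** *Suppose $R_{k_*}<H$. Put $\varepsilon_0=H\sqrt{C\omega_{k_*}}$ and $\bar\varepsilon=(3\varepsilon_0^2+264W_{k_*})^{1/2}$. With probability at least $1-\delta$, the index $k_*$ survives, $\varepsilon(f^{k_*})\le\varepsilon_0$, and every survivor $j\le k_*$ has $\varepsilon(f^j)\le\bar\varepsilon$.*

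*Proof.* The base guarantee for $k_*$ fails with probability at most $\delta/2$. When it holds, $\varepsilon(f^{k_*})\le\varepsilon_0$.

Condition on the first half of the data. By a union bound, with probability at least $1-\delta/2$, inequality (9) holds with $f'=f^j_{h+1}$ and $\iota=\iota_k$ for all $j<k$, all $h$ and all $g\in\mathcal F_k$.

For $j=k_*$, the empirical loss of $f^j_h$ exceeds that of $Tf^j_{h+1}$ by at most $\frac32\omega_j+\zeta_k$. No $g\in\mathcal F_k$ improves on the loss of $Tf^j_{h+1}$ by more than $\zeta_k$. So $k_*$ survives.

Let $j<k_*$ survive. By nestedness and completeness, some $g\in\mathcal F_{k_*}$ equals $Tf^j_{h+1}$ on the support of $\mu_h$. The test with $k=k_*$ and (9) then give

$$\tfrac12\|f^j_h-Tf^j_{h+1}\|_{\mu_h}^2-\zeta_{k_*}\le\tfrac32\omega_j+2\zeta_{k_*}.$$

Thus $\varepsilon(f^j)^2\le CH^2(3\omega_{k_*}+6\zeta_{k_*})=\bar\varepsilon^2$. ∎

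### B.2 Properties of Guards

**Lemma 7.** *Let $\pi$ be deterministic.*

(a) *If $\pi'=\mathrm{Guard}(\pi;f,R)$, then $v(\pi)-v(\pi')\le2\varepsilon(f)\sqrt{\mathbb P_\pi(G^f>R)}$.*

(b) *Suppose $G^{f'}\le R'$ on every trajectory of $\pi$, and $\varepsilon(f),\varepsilon(f')\le\bar\varepsilon$. Then $\mathbb P_\pi(G^f>t)\le16(R'+4\bar\varepsilon)^2/t^2$ for all $t>0$.*

*Proof.* (a) Let $\tau$ be the step at which the guard switches, and let $A=\{\tau<\infty\}$. Since $\pi$ is deterministic, $\tau$ meets the condition of Lemma 1. The two policies induce the same law up to $x_\tau$, and $\mathbb P(A)=\mathbb P_\pi(G^f>R)$.

By (2), the expected reward collected from $\tau$ onward under $\pi$ is at most $\mathbb E[\mathbf 1_Af_\tau(x_\tau)]+\varepsilon(f)\sqrt{\mathbb P(A)}$. Under $\pi'$, the gaps vanish from $\tau$ onward, so this reward is at least $\mathbb E[\mathbf 1_Af_\tau(x_\tau)]-\varepsilon(f)\sqrt{\mathbb P(A)}$. Subtracting proves (a).

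(b) We use a good-$\lambda$ argument in the style of Burkholder (1973). Define $\tau$ and $A$ as above, with budget $t$, and let $\psi(t)=\mathbb P_\pi(G^f>t)$. Apply (2) to both $f$ and $f'$ under $\mathrm{Guard}(\pi;f,t)$. From $\tau$ onward, the $f$-gaps vanish and the $f'$-gaps are nonnegative. Hence

$$\mathbb E\big[\mathbf 1_A\big(f_\tau(x_\tau)-f'_\tau(x_\tau)\big)\big]\le2\bar\varepsilon\sqrt{\psi(t)}.$$

Next apply (2) to both functions under $\pi$, and subtract. With $B=R'+4\bar\varepsilon$, this gives

$$\mathbb E_\pi\Big[\mathbf 1_A\sum_{h\ge\tau}\Gamma^f_h\Big]\le R'\psi(t)+4\bar\varepsilon\sqrt{\psi(t)}\le B\sqrt{\psi(t)}.$$

The gaps before $\tau$ sum to at most $t$. So on the event $G^f>2t$, the sum on the left exceeds $t$. It follows that $t\psi(2t)\le B\sqrt{\psi(t)}$.

Let $V=\sup_{t>0}t^2\psi(t)$, which is finite because $G^f$ is bounded. Multiplying the last inequality by $4t$ gives $V\le4B\sqrt V$. Hence $V\le16B^2$. ∎

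### B.3 Proof of Theorem 3

Write $R=R_{k_*}$ and $W=W_{k_*}$. The claim is trivial if $R\ge H$. Otherwise, work on the event of Lemma 6. Abbreviate $B_i=R_{j_i}$ and $G_i=G^{f^{j_i}}$.

We first check that $I\le J$. Clearly $I\le M$. If $I\ge2$, then (4) gives $B_{I-1}^2\ge B_{I-1}B_I\ge H^2/n$. Since $B_{I-1}<2^{2-I}H$, we get $I\le2+\log_2n$.

Let $i_*$ be the last $i$ with $j_i\le k_*$. Since $k_*$ survives, step 3 of the algorithm ensures $B_{i_*}\le2R$. Under $\pi^{i_*}$, we always have $G_{i_*}\le B_{i_*}$.

Put $\varphi_i=\mathbb P_{\pi^{i+1}}(G_i>B_i)$. Apply Lemma 1 to $\pi^{i_*}$, and Lemma 7(a) to each guard with $i<i_*$. This gives

$$
\mathrm{Reg}(\pi^1)\le2R+2\varepsilon(f^{j_{i_*}})+2\bar\varepsilon\sum_{i<i_*}\sqrt{\varphi_i}. \tag{10}
$$

*Case 1: $W\le2\max\{\varepsilon_0,R\}^2$.* Then $\bar\varepsilon\lesssim\varepsilon_0+R$. The theorem follows from (10) and $\varphi_i\le1$.

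*Case 2: $W>2\max\{\varepsilon_0,R\}^2$.* If $j_{i_*}<k_*$, then (4) for this pair would give $W\le2R^2$. So $j_{i_*}=k_*$, and the second term of (10) is at most $2\varepsilon_0$. If $i_*=1$, we are done.

Otherwise, (4) gives $B_{i_*-1}\ge W/R$. Consider a trajectory of $\pi^{i_*}$ on which $G_{i'}\le B_{i'}$ for all $i'<i_*$. No guard with index below $i_*$ switches on it. It therefore has the same probability under $\pi^{i+1}$, for each $i<i_*$.

A union bound, Lemma 7(b) and the geometric spacing of the budgets now give

$$
\varphi_i\le\sum_{i'<i_*}\mathbb P_{\pi^{i_*}}(G_{i'}>B_{i'})\le\sum_{i'<i_*}\frac{16(R+4\bar\varepsilon)^2}{B_{i'}^2}\lesssim\frac{W}{B_{i_*-1}^2}.
$$

The last step uses $R,\bar\varepsilon\lesssim\sqrt W$. Hence $\bar\varepsilon\sqrt{\varphi_i}\lesssim W/B_{i_*-1}\le R$, and (10) completes the proof. ∎

### B.4 Proof of Corollary 1

Suppose (5) fails for some $j<k$. Apply Theorem 2 with $N=N_k$ and the pair $(\max\{R_j,R_k\},R_k)$. Form a sequence of $M$ classes by placing $\{0\}$ at indices below $j$, the smaller hard class at indices $j,\dots,k-1$, and the larger hard class at the remaining indices. The size constraints hold because $\log H\le N_1$.

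On $\{0\}$, the base algorithm returns $0$, whose largest squared Bellman error equals $\mathrm{Approx}(\{0\})$. So the base algorithm remains exact. The class $\{0\}$ is incomplete on the hard family, because the data covers states with reward 1. The two worlds therefore have $k_*=j$ and $k_*=k$, and the vector is not achievable.

Conversely, suppose (5) holds. Since $\iota_k\le2N_k$ and $c_0<1/2$, the budgets $R_k/c_0$ satisfy (4). Apply Theorem 3 with $\omega=0$. ∎

## Appendix C: On the Data Distribution

The following standard error propagation argument shows that Theorem 2 cannot hold as stated for data generated by a behavior policy.

**Proposition 1.** *Suppose that $\mu_h=P_h^{\pi_b}$ for a single policy $\pi_b$, that $\mathcal C(\mu)\le C$, that the base algorithm is regular, and that $k_*$ exists. Let $\zeta=44H^2\log(4M^2H/\delta)/n$. Some selector satisfies, with probability at least $1-\delta$,*

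$$\mathrm{Reg}(\hat\pi)\le H(3\sqrt C)^{H+1}\big(\sqrt{\omega_{k_*}}+\sqrt\zeta\big).$$

*Proof.* Compute $f^1,\dots,f^M$ as in Algorithm 1, and set $\hat f_{H+1}=0$. For $h=H,\dots,1$, let $\hat f_h$ minimize $\hat L_h(\cdot,\hat f_{h+1})$ over $\{f_h^1,\dots,f_h^M\}$. Return $\pi_{\hat f}$. With probability at least $1-\delta$, the base guarantee holds for $k_*$, and (9) holds with additive term $\zeta$ for all steps and all pairs of candidates.

Concentrability, applied to the policy that follows $\pi_b$ and then plays $a$, gives $\mu_h(x,a)\ge\mu_h(x)/C$. The next state under $\mu_h$ has the state marginal of $\mu_{h+1}$. So $\|Tf-Tg\|_{\mu_h}\le\sqrt C\|f-g\|_{\mu_{h+1}}$ for $h<H$.

Let $\Phi_h=\|\hat f_h-f_h^{k_*}\|_{\mu_h}$, with $\Phi_{H+1}=0$, and let $A_h=\|f^{k_*}_h-T\hat f_{h+1}\|_{\mu_h}$. Then $A_h\le\sqrt{\omega_{k_*}}+\sqrt C\,\Phi_{h+1}$. By (9),

$$\|\hat f_h-T\hat f_{h+1}\|_{\mu_h}\le2A_h+2\sqrt\zeta.$$

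Both this residual and $\Phi_h$ are therefore at most $3\sqrt C\,\Phi_{h+1}+3(\sqrt{\omega_{k_*}}+\sqrt\zeta)$. Summing the geometric series bounds each by $\frac32(3\sqrt C)^H(\sqrt{\omega_{k_*}}+\sqrt\zeta)$. Lemma 1 gives the result. ∎
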